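\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\epsilon}

\title{\bf Non-universality and equivalence of restricted trace ensembles
with any number of cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All connected $k$-point resolvents of the fixed and bounded trace ensembles
are determined up to $o(n^{-k})$. For Hermitian matrices the result holds for
every confining polynomial potential, with any number of cuts and including
critical points. For regular potentials it holds for every Dyson index
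$\beta>0$ and extends to all orders in $1/n$. For regular potentials with one
cut we prove the topological expansion, which earlier work had assumed, and
the agreement of the two ensembles at the planar order $n^{2-2k}$. With
several cuts, agreement at that order fails for infinitely many $k$ whenever
the filling fractions differ from the harmonic measures of the cuts.
\end{abstract}

\section{Introduction}

In a restricted trace ensemble (RTE) the Boltzmann weight of a random matrix
is replaced by a constraint on one trace. The quadratic constraint goes back
to Rosenzweig and Bronk (see \cite{Mehta}). Polynomial constraints were
introduced in \cite{ACMV1}, where the limiting spectral density was found to
be that of a canonical ensemble.

Connected correlators give a finer comparison. For a canonical ensemble with
one cut, the two-point resolvent depends on the potential only through the
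endpoints of the spectrum \cite{AJM,BZ}. We address two questions. What
replaces this universal function, and its higher-point analogues, in a general
RTE? And does the answer depend on the way the constraint is imposed?

Let $V$ be a real polynomial of even degree $d\ge2$ with positive leading
coefficient, normalized by $\min V=0$, and let $A>0$. We work with eigenvalues
and write $\Tr f(M)=\sum_{i=1}^nf(\la_i)$ and
${\cal D}M=\prod_{i<j}|\la_i-\la_j|^\beta\prod_id\la_i$. Here $\beta=2b>0$,
and Hermitian matrices correspond to $\beta=2$. The RTEs and the canonical
ensemble are
\begin{equation}
d{\cal P}_\phi\propto\phi\Big(A^2-\frac1n\Tr V(M)\Big){\cal D}M ,\qquad
d{\cal P}\propto e^{-bng\Tr V(M)}\,{\cal D}M . \label{ens}
\end{equation}
The profile $\phi$ is labelled by an integer $s\ge0$. For $s=0$ it is the
$\delta$-function, understood as the limit of narrow Gaussians (fixed trace).
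For $s\ge1$ it is $x^{s-1}\theta(x)/(s-1)!$, so that $s=1$ is the bounded
trace ensemble. Averages in (\ref{ens}) are denoted by
$\langle\cdot\rangle_\phi$ and $\E$ respectively. The $k$-point resolvent is
the joint cumulant
\begin{equation}
G_\phi(z_1,\dots,z_k)=\Big\langle\frac1n\Tr\frac1{z_1-M}\cdots
\frac1n\Tr\frac1{z_k-M}\Big\rangle_\phi^{\rm conn},
\qquad z_j\in\C\setminus\R .
\end{equation}
The points $z_j$ are kept fixed as $n\to\infty$.

For $\beta=2$ and $V=\la^{2p}$, Akemann, Cicuta, Molinari and Vernizzi
\cite{ACMV2} found that $n^2G_\phi(z,w)$ tends to the universal function minus
\begin{equation}
\frac1{2p}\,\partial_z\big(zG(z)\big)\,\partial_w\big(wG(w)\big), \label{old}
\end{equation}
where $G$ is the limiting one-point resolvent. They also deduced the second of
the relations
\begin{equation}
G_\delta(z_1,\dots,z_k)=O(n^{2-2k}),\qquad
n^{2k-2}(G_\phi-G_\delta)(z_1,\dots,z_k)\to0 \label{count}
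\end{equation}
from the first, which they assumed for general $p$ and $k$. The closest later
work is that of Akemann and Vernizzi \cite{AV}. They extended (\ref{old}) to
polynomial potentials with one cut and gave a recursion for the higher planar
resolvents, assuming that a $1/n^2$ expansion exists. Rigorous results for
homogeneous $V$, where scaling relates the two measures in (\ref{ens}),
include \cite{GG,LZ} on short distances and \cite{DMP} on Schatten balls. For
canonical ensembles with one cut, \cite{AHMP} proves convergence of the
densities of linear statistics, which is the kind of estimate that
conditioning requires at leading order.

In Section 2 we compute all $G_\phi(z_1,\dots,z_k)$ up to $o(n^{-k})$, for any
number of cuts (Theorem 1). For $\beta=2$ no condition is placed on $V$ or
$A$. For other $\beta$ we assume that the associated canonical potential is
regular, that is, non-critical. In Section 3 we compute $G_\phi-G_\delta$ up
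to $o(n^{-k-1})$ under the same hypotheses (Theorem 2), and find that both
relations (\ref{count}) can fail when there are several cuts. For regular
potentials we then prove an expansion to all orders (Theorem 3). In the
regular one-cut case it establishes the assumptions of \cite{ACMV2} and
\cite{AV}.

We start from the Fourier representation of $\phi$ used in \cite{ACMV2}. The
reduction of a covariance by a microcanonical constraint is classical
\cite{LPV}; see \cite{CV} for a recent Fourier treatment of independent
variables. The non-Gaussian fluctuations of canonical ensembles with several
cuts were found in \cite{BDE,Pastur}. The theorems on canonical ensembles that
we use come mainly from \cite{BG1,BG2,Sh,DKMVZ} and are stated where they are
needed.

\section{Non-universality of $G_\phi(z_1,\dots,z_k)$}

We first describe the joint fluctuations of the resolvents and of $\Tr V$ in
the canonical ensemble. We then prove an estimate which allows us to fix
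$\Tr V$ in the limit. Throughout, $c$ and $C$ are positive constants
independent of $n$.

\paragraph{Equilibrium quantities.}
For signed measures of compact support put
$u^\nu(x)=-\int\log|x-y|\,d\nu(y)$, $I(\nu,\nu')=\int u^\nu d\nu'$ and
$I(\nu)=I(\nu,\nu)$. The energy $I$ is positive definite on measures of total
mass zero. By a potential we mean a real polynomial $W$ of even degree at
least two with positive leading coefficient. Its equilibrium measure $\mu$
minimizes $I(\mu)+\int Wd\mu$ among probability measures. It is characterized
by the condition that $W+2u^\mu$ is constant on the support $S$ and not
smaller elsewhere.

The support consists of finitely many cuts $S_1,\dots,S_r$, with filling
fractions $\eps_j=\mu(S_j)$. The density on $S$ is $|P|\,|R|^{1/2}$, where $P$
is a polynomial and $R$ is the monic polynomial of degree $2r$ vanishing at
the endpoints \cite{DKM}. We call $W$ \emph{regular} if $P$ has no zero on $S$
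and the inequality off $S$ is strict.

The function $g\mapsto\min_\mu[I(\mu)+g\int Vd\mu]$ is concave. By uniqueness
of the minimizer it is differentiable, with derivative $\int Vd\mu$. It is
strictly concave, since a minimizer common to two values of $g$ would make $V$
constant on $S$. It tends to $-\infty$ as $g\to0$ and is $o(g)$ as
$g\to\infty$. Hence exactly one $g>0$ satisfies
\begin{equation}
\int V\,d\mu=A^2 .
\end{equation}
We fix this $g$, let $\mu$ be the equilibrium measure of $gV$, and put
$f_z(\la)=1/(z-\la)$ and $G(z)=\int f_zd\mu$. Our standing hypothesis is
\begin{center}
(H)\qquad either $\beta=2$, or $\beta>0$ is arbitrary and $gV$ is regular.
\end{center}

For $m\in\R^r$ let $\nu_m$ be the signed measure on $S$ with
$\nu_m(S_j)=m_j$ whose potential is constant on each cut. Its Cauchy transform
is a polynomial of degree less than $r$ divided by $\sqrt{R(z)}$, where
$\sqrt{R(z)}\sim z^r$, and the $r$ masses fix the polynomial. For $f$ analytic
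near $S$ let $\nu^f$ be the measure on $S$ with zero mass on each cut such
that $2u^{\nu^f}-f$ is constant on each cut. Set
\begin{equation}
\Gamma(f_1,f_2)=\int f_1\,d\nu^{f_2}=2I(\nu^{f_1},\nu^{f_2}),\qquad
B(z,w)=\Gamma(f_z,f_w).
\end{equation}
The function $B$ depends only on $S$. For $r=1$ it is the universal two-point
resolvent of \cite{AJM}.

The equilibrium condition says that $\nu^{gV}=\nu_\eps-\mu$. This measure is
not zero, because $V$ is not constant on a cut. Therefore
\begin{equation}
U(z)\equiv-\Gamma(f_z,gV)=G(z)-\int f_z\,d\nu_\eps,\qquad
\sigma^2\equiv\Gamma(gV,gV)=2I(\mu-\nu_\eps)>0 . \label{U}
\end{equation}

\paragraph{The canonical ensemble with a regular potential.}
For any potential $W$, the one-point density of the ensemble with weight
$e^{-bn\Tr W}$ is at most $e^{-cn\la^2}$ outside a fixed interval $[-L,L]$,
for large $n$ \cite{Joh}. Exponentially unlikely events can therefore be
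ignored in moments of polynomial traces.

Now let $W$ be regular. We use the following results of Borot and Guionnet
(\cite[Proposition 1.1]{BG1}, \cite[Theorems 1.3, 1.4 and 1.6]{BG2}); for the
leading terms see also \cite[Theorem 2]{Sh}. Fix small disjoint neighbourhoods
of the cuts. Outside an event of probability $O(e^{-cn})$ they contain all
eigenvalues, and the vector $N$ of occupation numbers has $N/n$ in a small
fixed neighbourhood of $\eps$. Let $\E_N$ be the average conditioned on such
an $N$. If each $f_i$ is a polynomial or some $f_z$, there are asymptotic
expansions
\begin{equation}
\E_N^{\rm conn}\prod_{i=1}^l\Tr f_i\sim\sum_{j\ge0}n^{2-l-j}K_{l,j}(N/n),
\qquad
\Prob(N)\propto\exp\sum_{j\ge0}n^{2-j}\Phi_j(N/n) . \label{BG}
\end{equation}
The coefficients are smooth. The errors are uniform in $N$, and remain uniform
when $W$ is multiplied by a factor close to $1$, which preserves regularity
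\cite{KM}. For $\sum_jy_j=0$,
\begin{gather*}
\Phi_0(\eps+y)=\Phi_0(\eps)-bI(\nu_y)+O(|y|^3),\\
K_{1,0}(\eps+y)=\int f\,d(\mu+\nu_y)+O(|y|^2),\qquad
K_{2,0}(\eps)=\Gamma(f_1,f_2)/b .
\end{gather*}
We write $\chi(f)=K_{1,1}(\eps)$ and $v=\nabla\Phi_1(\eps)$. For $\beta=2$ we
have $v=0$ and $K_{l,j}=0$ for odd $j$, so that also $\chi=0$.

Put $m=N-n\eps$. It lies in the shifted lattice
${\cal L}_n=\{m\in\Z^r-n\eps:\sum_jm_j=0\}$. Define
\begin{equation}
Y(f)=\Tr f-n\int f\,d\mu,\qquad \ell_m(f)=\chi(f)+\int f\,d\nu_m .
\end{equation}
By (\ref{BG}) we have $\Prob(N)\le Ce^{-c|m|^2}$. Under $\E_N$ the $Y(f)$ have
means $\ell_m(f)$, covariance $\Gamma/b$ and vanishing higher cumulants, up to
$O((1+|m|^2)/n)$. Summing over $N$ gives the following property.
\begin{quote}
(P) The joint moments of the $Y(f)$ differ by $o(1)$ from those of
$\xi(f)+\ell_m(f)$. Here $\xi$ is a centred Gaussian field with covariance
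$\Gamma/b$, and $m\in{\cal L}_n$ is independent of $\xi$, with weight
proportional to $e^{-bI(\nu_m)+v\cdot m}$.
\end{quote}

\paragraph{Critical potentials.}
For $\beta=2$ we obtain (P) without regularity, by comparison with a regular
potential that has the same $S$ and $\eps$.

\begin{lemma}\label{real}
Any $r$ disjoint compact intervals of positive length, with any positive
$\eps_j$ of sum $1$, are the cuts and filling fractions of a regular
potential.
\end{lemma}

\begin{proof}
Let $P_0$ be monic of degree $r-1$ with one zero inside each gap. To a
positive continuous function $Q$ on the convex hull of $S$ assign the $2r-1$
numbers
\[
\frac1\pi\int_{S_j}|P_0|\,Q\,|R|^{1/2}d\la,\qquad
\int_{j\text{-th gap}}P_0\,Q\,|R|^{1/2}d\la .
\]
By adding bumps to a small constant one obtains every point of the open convex
set $(0,\infty)^r\times\R^{r-1}$. Each $Q$ is a uniform limit of polynomials
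positive on all of $\R$: approximate $\sqrt Q$, square, and add a small
constant. The image of these polynomials is thus a dense convex subset of an
open convex set, and so it is the whole set.

Choose such a polynomial $Q$ with image $(\eps,0)$, and let $W'/2$ be the
polynomial part of $P_0Q\sqrt R$. Then $W'/2-P_0Q\sqrt R$ is the Cauchy
transform of the probability measure $\tilde\mu$ with density
$\pi^{-1}|P_0|Q|R|^{1/2}$ on $S$. Hence $(W+2u^{\tilde\mu})'$ vanishes on $S$
and equals $2P_0Q\sqrt R$ off $S$. This function is negative to the left of
$S$ and positive to the right. In each gap it is first positive and then
negative, with integral zero. So $\tilde\mu$ is the equilibrium measure of
$W$, and $W$ is regular.
\end{proof}

\begin{lemma}\label{crit}
For $\beta=2$, property {\rm(P)} holds for every potential $W$.
\end{lemma}

\begin{proof}
Let $p_j$ be the monic orthogonal polynomials for $e^{-nW}$, with squared
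norms $h_j$, and let
$\hat p_j(z)=\frac1{2\pi i}\int\frac{p_j(\la)e^{-nW(\la)}}{\la-z}d\la$. Let
$\gamma(z)=\int\log(z-\la)d\mu(\la)$, let $\gamma_0$ be the value of
$2\operatorname{Re}\gamma-W$ on $S$, and let
$\sigma_3=\operatorname{diag}(1,-1)$. The matrix
\[
\Psi_n=e^{-n\gamma_0\sigma_3/2}
\begin{pmatrix}p_n&\hat p_n\\
-2\pi i\,p_{n-1}/h_{n-1}&-2\pi i\,\hat p_{n-1}/h_{n-1}\end{pmatrix}
e^{-n(\gamma-\gamma_0/2)\sigma_3}
\]
has determinant one. Put $\Pi=\Psi_n\operatorname{diag}(1,0)\Psi_n^{-1}$. The
exact determinantal formulae \cite{BE} give
$\E Y(f_z)=(\Psi_n^{-1}\Psi_n')_{11}(z)$ and, for $k\ge2$ distinct points,
\begin{equation}
\E^{\rm conn}\prod_{j=1}^kY(f_{z_j})=
-\frac1k\sum_{\rho}
\frac{\operatorname{tr}\,\Pi(z_{\rho(1)})\cdots\Pi(z_{\rho(k)})}
{(z_{\rho(1)}-z_{\rho(2)})\cdots(z_{\rho(k)}-z_{\rho(1)})}
-\frac{\delta_{k2}}{(z_1-z_2)^2}, \label{det}
\end{equation}
where $\rho$ runs over all permutations.

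We combine them with the asymptotics of Deift, Kriecherbauer, McLaughlin,
Venakides and Zhou \cite{DKMVZ}, who treat both regular and irregular
potentials. For every fixed $W$ and large enough $L$, one has
$\Psi_n-\Psi^\infty\to0$ uniformly on subsets of $\C\setminus\R$ at positive
distance from $[-L,L]$. The theta-function matrix $\Psi^\infty$ is bounded on
such sets uniformly in $n$, and it depends on $W$ and $n$ only through $S$ and
$n\eps$ modulo $\Z^r$. Near a real point outside $[-L,L]$ the jump matrix of
$\Psi_n$ is holomorphic and exponentially close to the identity. The
convergence therefore holds for derivatives as well, up to the real axis.

Take a regular $\widetilde W$ with the same $S$ and $\eps$ from
Lemma~\ref{real}, and centre the traces in each ensemble with its own
equilibrium measure. By the formulae above, the cumulants of the $Y(f_{z_j})$
for $W$ and $\widetilde W$ differ by $o(1)$. This holds uniformly when the
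$z_j$ run over disjoint circles, each of which avoids $\R$ or surrounds
$[-L,L]$. Cauchy's formula on small circles extends the statement to
coinciding $z_j$.

For a polynomial $f$, the integral $\frac1{2\pi i}\oint f(z)Y(f_z)dz$ over a
large circle equals $Y(f)$, except for the eigenvalues outside the circle.
These contribute exponentially small terms to all moments. Integration
commutes with averaging because $\oint|dz|/|z-\la|$ has only logarithmic
singularities in $\la$. Thus all joint cumulants of the $Y(f)$ for $W$ and
$\widetilde W$ differ by $o(1)$. Property (P) holds for $\widetilde W$, and
for $\beta=2$ the law in (P) depends only on $S$ and $n\eps$. Hence it holds
for $W$.
\end{proof}

\paragraph{Imposing the constraint.}
Let $X=Y(gV)=g(\Tr V-nA^2)$, and let $F$ be any finite product of factors
$Y(f_z)$, possibly empty. We have
$d{\cal P}_\phi\propto\phi(-X)e^{bnX}d{\cal P}$. Fourier inversion of
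$\phi(y)e^{-bny}$ gives
\begin{equation}
\langle F\rangle_\phi=\frac{J_s(F)}{J_s(1)},\qquad
J_s(F)=\int_{\R}\frac{dt}{2\pi}\Big(1-\frac{it}{bn}\Big)^{-s}\,
\E\big[Fe^{itX}\big], \label{four}
\end{equation}
provided that $\E[Fe^{itX}]$ is integrable in $t$ and $J_s(1)>0$. For a
monomial the dependence on $t$ can be scaled out. For general $V$ we control
it by moving the eigenvalues into the complex plane, in the spirit of the
complex translations of McBryan and Spencer \cite{MS}.

\begin{lemma}\label{decay}
Under {\rm(H)}, for each $F$ and all large $n$,
\[
|\E[Fe^{itX}]|\le Ce^{-ct^2}\quad(|t|\le n),\qquad
\int_{|t|>n}|t|\,|\E[Fe^{itX}]|\,dt\le Ce^{-cn^2}.
\]
\end{lemma}

\begin{proof}
Let $\psi=V'/(1+\la^2)^d$ and $h=V'\psi\ge0$. Restrict the integral to
$\la_1<\dots<\la_n$ and deform it to $\zeta_j=\la_j+i\eta\psi(\la_j)$, with
$\eta$ real, small and of the sign of $t$. The factor
$\prod_{i<j}(\zeta_j-\zeta_i)^\beta$ is holomorphic as long as the real parts
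are ordered, and for small $\eta$ no pole of $F$ is met. The integrand
vanishes on the walls $\la_j=\la_{j+1}$ throughout the deformation and decays
at infinity. By Stokes' theorem the integral is unchanged.

The terms of first order in $\eta$ are purely imaginary. As $\psi'$ is
bounded,
\[
|\zeta_i-\zeta_j|\le|\la_i-\la_j|\,e^{C\eta^2},\qquad
|d\zeta_j/d\la_j|\le e^{C\eta^2}.
\]
For $l\ge2$ we have $|V^{(l)}\psi^l|\le Ch\le C$, because
$\psi^2=h/(1+\la^2)^d$. Taylor's formula then gives, for small $\eta$,
\[
\operatorname{Re}V(\zeta_j)\ge V(\la_j)-C\eta^2,\qquad
t\operatorname{Im}V(\zeta_j)\ge\tfrac12|t\eta|\,h(\la_j).
\]
Each factor of $F$ changes by at most $Cn|\eta|$, and has bounded moments by
(P). The Cauchy--Schwarz inequality yields
\begin{equation}
|\E[Fe^{itX}]|\le Ce^{C_1n^2\eta^2}\Lambda(g|t\eta|)^{1/2},\qquad
\Lambda(x)=\E\,e^{-x\Tr h}. \label{shift}
\end{equation}

We bound $\Lambda$ in two ways. The function $h$ is bounded and continuous,
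and $c_1=\frac12\int h\,d\mu>0$. The large deviation principle for the
empirical measure \cite[Theorem 2.6.1]{AGZ} gives
$\Prob(\Tr h\le c_1n)\le e^{-c_2n^2}$. Hence
\begin{equation}
\Lambda(x)\le e^{-c_1nx}+e^{-c_2n^2}. \label{L1}
\end{equation}
Next, $|\la-\la'|^2\le(1+\la^2)(1+\la'^2)$ and the partition function is at
least $e^{-Cn^2}$. So the density of ${\cal P}$ is at most
$e^{Cn^2}\prod_je^{-V(\la_j)}$. Since $e^{-xh}\le(xh)^{-1/(4d)}$ and
$h^{-1/(4d)}e^{-V}$ is integrable,
\begin{equation}
\Lambda(x)\le e^{Cn^2}x^{-n/(4d)}. \label{L2}
\end{equation}

Fix a small $\eta_1>0$ with $C_1\eta_1^2\le\frac14\min(c_1g\eta_1,c_2)$. For
$|t|\le n$ take $\eta=\eta_1t/n$. Then (\ref{shift}) and (\ref{L1}) give the
first assertion. For $|t|>n$ take $|\eta|=\eta_1$. Then (\ref{L1}) gives the
bound $Ce^{-cn^2}$, and (\ref{L2}) gives $e^{C_2n^2}|t|^{-n/(8d)}$. Use the
former up to $|t|=e^{C_3n}$ and the latter beyond, with $C_3>8dC_2$. This
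proves the second assertion.
\end{proof}

We can now pass to the limit. It suffices to consider subsequences on which
$n\eps$ converges modulo $\Z^r$. The limiting law in (P) has Gaussian tails,
so it is determined by its moments. Hence $\E[Fe^{itX}]$ converges for every
$t$ to the same average in that law. By Lemma~\ref{decay} and dominated
convergence, $J_s(F)$ tends to the limiting average of $F\delta(X)$.

In the limiting law
\[
X=\xi(gV)+q_m,\qquad q_m\equiv\ell_m(gV),
\]
and $\xi(gV)$ has variance $\sigma^2/b$. The density of $X$ at $0$ is
positive, so $J_s(1)$ stays away from zero. By (\ref{U}) we may write
$\xi(f_z)=\xi^\perp(z)-U(z)\xi(gV)/\sigma^2$, where $\xi^\perp$ is independent
of $\xi(gV)$ and has covariance $[B(z,w)-U(z)U(w)/\sigma^2]/b$. Given $X=x$ we
therefore have
\begin{equation}
Y(f_z)=\xi^\perp(z)+H_m(z)-\frac{x}{\sigma^2}U(z),\qquad
H_m(z)\equiv\ell_m(f_z)+\frac{q_m}{\sigma^2}U(z). \label{cond}
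\end{equation}
The vector $m$ remains independent of $\xi^\perp$, and its weight acquires the
factor $e^{-b(x-q_m)^2/2\sigma^2}$. At $x=0$ this is the limit of the
probability laws
\begin{equation}
\pi_n(m)\propto\exp\Big[-bI(\nu_m)+v\cdot m-\frac{b\,q_m^2}{2\sigma^2}\Big],
\qquad m\in{\cal L}_n . \label{pi}
\end{equation}
Let $\kappa_n$ denote joint cumulants under $\pi_n$. Taking cumulants in
(\ref{cond}) proves the main result.

\begin{theorem}
Let $\beta=2$ with $V$ and $A$ arbitrary, or let $\beta>0$ with $gV$ regular.
For every $s\ge0$, $k\ge1$ and $z_j\in\C\setminus\R$,
\begin{align}
n^kG_\phi(z_1,\dots,z_k)={}&\delta_{k1}\,nG(z_1)
+\frac{\delta_{k2}}b\Big[B(z_1,z_2)-\frac{U(z_1)U(z_2)}{\sigma^2}\Big]
\nonumber\\
&+\kappa_n\big(H_m(z_1),\dots,H_m(z_k)\big)+o(1), \label{main}
\end{align}
with $U$, $\sigma^2$, $H_m$ and $\pi_n$ given by (\ref{U}), (\ref{cond}) and
(\ref{pi}).
\end{theorem}

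The constraint has two effects. It subtracts a term of rank one from $B$, and
it changes the law of the occupation numbers through $q_m$. For $\sum_jm_j=0$
the equilibrium condition gives
\begin{equation}
q_m-q_0=-2I(\mu,\nu_m)=-2I(\nu_\eps,\nu_m)
=-2\sum_jm_j\,u^{\nu_\eps}\big|_{S_j}. \label{q}
\end{equation}
Let $\omega_j$ be the harmonic measure of $S_j$ seen from infinity, that is,
its mass under the probability measure on $S$ with constant potential on all
of $S$. By (\ref{q}), $q_m$ is independent of $m$ if and only if
$\eps=\omega$.

Formula (\ref{main}) leaves no universality in $V$, in the following sense.

\begin{corollary}
Under {\rm(H)}, any subsequential limit of the function $n^2G_\phi(z,w)$
determines $V$ up to a factor and an additive constant.
\end{corollary}

\begin{proof}
Integrate the limit against $f(z)f(w)/(2\pi i)^2$ over large circles, with $f$
a real polynomial. The result is
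$[\Gamma(f,f)-\Gamma(f,gV)^2/\sigma^2]/b$ plus the variance of
$\frac1{2\pi i}\oint fH_m\,dz$. Both terms are non-negative, and both vanish
on the span of $1$ and $V$. If the first vanishes, equality holds in the
Cauchy--Schwarz inequality, so $\nu^{f-aV}=0$ for some $a$. Then the
polynomial $f-aV$ is constant on a cut, hence constant. The null space of the
limit is thus exactly the span of $1$ and $V$.
\end{proof}

We give two examples with $\beta=2$. For one cut $[a_-,a_+]$ we have $m=0$,
and
\begin{equation}
n^2G_\phi(z,w)\to B(z,w)-\frac{U(z)U(w)}{\sigma^2},\qquad
U(z)=G(z)-\frac1{\sqrt{(z-a_-)(z-a_+)}} .
\end{equation}
This is the formula derived in \cite{AV}, which is thereby proved, critical
points included. For $V=\la^{2p}$ the function $\partial_z(zG)-2pG$ has
opposite boundary values on the cut, has at most inverse square root
singularities, and behaves as $-2p/z$ at infinity. Hence
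$\partial_z(zG)=2pU$. It follows that
$\sigma^2=\frac1{2p}\int g\la V'd\mu=\frac1{2p}$, and we recover (\ref{old}).

For $V=(\la^2-1)^2$ and $A<1/2$ there are two cuts. Here $g=1/(4A^2)$,
$R=(z^2-1)^2-4A^2$, and
\[
U(z)=2gz\big(z^2-1-\sqrt R\,\big)-\frac z{\sqrt R},\qquad\sigma^2=\frac14 .
\]
By symmetry $q_m=0$. So $n^2G_\phi(z,w)$ equals its canonical counterpart,
which depends on the parity of $n$, minus $4U(z)U(w)$, up to $o(1)$.

\section{Equivalence of the higher-point resolvents and its breakdown}

The right-hand side of (\ref{main}) does not contain $s$, so all RTEs agree at
order $n^{-k}$. For $k\ge3$ the relations (\ref{count}) concern the finer
scale $n^{2-2k}$. We first find the next order of $G_\phi-G_\delta$ and then
expand to all orders.

Put $D_F(x)=\int\frac{dt}{2\pi}e^{-itx}\E[Fe^{itX}]$. We have
$|(1-it/bn)^{-s}-1|\le s|t|/(bn)$, and $n[(1-it/bn)^{-s}-1]\to ist/b$. So
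Lemma~\ref{decay} gives
\[
J_s(F)=D_F(0)-\frac s{bn}D_F'(0)+o(1/n).
\]
By the same lemma, $D_F(0)$ and $D_F'(0)$ converge along the subsequences used
above to their values in the limiting law. Cumulants are polynomials in the
ratios $J_s(F)/J_s(1)$. Hence $n^{k+1}(G_\phi-G_\delta)$ tends to $-s/b$ times
the derivative at $x=0$ of the limiting cumulant conditioned on $X=x$. By
(\ref{cond}), $x$ shifts the mean by $-xU/\sigma^2$ and multiplies the weight
(\ref{pi}) by $e^{bxq_m/\sigma^2}$. Differentiating gives the following.

\begin{theorem}
Under {\rm(H)}, for every $s\ge0$ and $k\ge1$,
\begin{equation}
n^{k+1}(G_\phi-G_\delta)(z_1,\dots,z_k)=\frac s{\sigma^2}
\Big[\frac{\delta_{k1}}bU(z_1)
-\kappa_n\big(H_m(z_1),\dots,H_m(z_k),q_m\big)\Big]+o(1). \label{diff}
\end{equation}
\end{theorem}

\begin{corollary}
Assume {\rm(H)} and $r\ge2$. For infinitely many $k$ there are
$z_1,\dots,z_k$ at which $n^{2k-2}G_\delta$ is unbounded. If moreover
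$\eps\ne\omega$, the same holds for $n^{2k-2}(G_\phi-G_\delta)$ for every
$s\ge1$.
\end{corollary}

\begin{proof}
Pass to a subsequence on which $n\eps$ converges modulo $\Z^r$. Under the
limit of $\pi_n$, a non-constant real affine function of $m$ is a discrete,
non-degenerate random variable with Gaussian tails. By Marcinkiewicz's theorem
\cite{Mar}, a characteristic function which is the exponential of a polynomial
belongs to a Gaussian or a constant. So such a variable has infinitely many
non-zero cumulants. We apply this to $m_1$ and, if $\eps\neq\omega$, to $q_m$.

The integral of $U$ around each cut vanishes. Hence
$\frac1{2\pi i}\oint_{S_j}H_m\,dz$ equals $m_j$ up to a constant. Thus $m_1$
and $q_m$ are, up to constants, linear combinations of contour integrals of
$H_m$. It follows that the limits of the cumulants in (\ref{main}) and
(\ref{diff}), respectively, are not identically zero for infinitely many $k$.
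The normalization $n^{2k-2}$ multiplies them by $n^{k-2}$ and $n^{k-3}$.
\end{proof}

By Lemma~\ref{real} every pair $(S,\eps)$ occurs for a regular RTE: take
$V=W-\min W$ and $A^2=\int Vd\tilde\mu$, so that $g=1$. The case
$\eps\ne\omega$ also occurs for even potentials. To see this, take three
symmetric cuts with symmetric $\eps\ne\omega$, and average $W(\la)$ with
$W(-\la)$. This averages the equilibrium measures and preserves $S$, $\eps$
and regularity.

We now show that a regular potential with one cut does satisfy (\ref{count}).

\begin{theorem}
Let $\beta>0$, let $gV$ be regular, and fix $s\ge0$ and $k\ge1$.

{\rm(a)} For any number of cuts, $n^kG_\phi(z_1,\dots,z_k)-\delta_{k1}nG(z_1)$
has an asymptotic expansion to all orders in $1/n$. Each coefficient is a
polynomial, independent of $n$, in finitely many moments of $\pi_n$.

{\rm(b)} For one cut,
\begin{equation}
G_\phi(z_1,\dots,z_k)\sim\sum_{j\ge0}n^{2-2k-j}\,
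G^{(j)}_\phi(z_1,\dots,z_k), \label{top}
\end{equation}
with coefficients independent of $n$. The terms $j=0,1$ do not depend on
$\phi$. For $\beta=2$ the terms with odd $j$ vanish.
\end{theorem}

\begin{proof}
(a) Let $T=(p\log n)^{1/2}$, where $p$ is a large constant. In (\ref{four})
write $\E$ as $\sum_N\Prob(N)\E_N$ plus the contribution of the exceptional
event. By Lemma~\ref{decay} we may first restrict to $|t|\le T$. By the
Cauchy--Schwarz inequality and $\Prob(N)\le Ce^{-c|m|^2}$ we may then discard
the exceptional event and the terms with $|m|>T$. The total error is
$O(n^{-cp})$, with $c$ independent of $p$.

Consider first $\E_N[Fe^{\tau X}]$ for \emph{real} $\tau$ with $|\tau|\le4T$.
Tilting by $e^{\tau X}$ replaces $g$ by $g(1-\tau/bn)$. The average equals
$\E_Ne^{\tau X}$ times a polynomial in the tilted cumulants of the factors of
$F$. Expand these cumulants and $\log\E_Ne^{\tau X}$ by Taylor's formula at
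$\tau=0$. Each derivative inserts one more $X$ in a cumulant. The remainders
are therefore cumulants of high order $l$ at an intermediate coupling, and
these are $O(n^{2-l})$ by the uniformity in (\ref{BG}). Insert (\ref{BG}) for
the Taylor coefficients and expand in $m/n$. For every $K\ge2$ this gives,
uniformly in $|m|\le T$,
\begin{equation}
\E_N[Fe^{\tau X}]=e^{\tau q_m+\sigma^2\tau^2/2b}
\Big[\sum_{l<K}n^{-l}P_l(m,\tau)+O(n^{1-K})\Big], \label{edge}
\end{equation}
where the polynomials $P_l$ do not depend on $n$. Powers of $\log n$ have been
absorbed in the error.

We pass to imaginary $\tau$ by the two-constants theorem, as in
\cite[Lemma 1]{Sh}. Let $\Delta(\tau)$ be the left-hand side of (\ref{edge})
minus the explicit part of the right-hand side. It is entire. We have
\[
|\E_N[Fe^{\tau X}]|^2\le\E_N|F|^2\;\E_Ne^{2X\operatorname{Re}\tau},
\]
and both factors are controlled by (\ref{edge}). Hence
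$\Delta=O(e^{C_0T^2})$ on the disc $|\tau|\le2T$, and
$\Delta=O(n^{1-K}e^{C_0T^2})$ on its real diameter, with $C_0$ independent of
$p$ and $K$. In either half-disc, the diameter seen from $it$ with $|t|\le T$
has harmonic measure at least an absolute constant $\vartheta>0$. Therefore
\[
\Delta(it)=O\big(n^{C_0p-\vartheta(K-1)}\big),\qquad|t|\le T .
\]
Choosing first $p$ and then $K$ makes all errors smaller than any prescribed
power of $1/n$.

Now expand $(1-it/bn)^{-s}$ and $\Prob(N)$ as well. The latter is a
normalizing constant, bounded above and below, times
$e^{-bI(\nu_m)+v\cdot m}$, times a series in $1/n$ with leading term $1$ and
coefficients polynomial in $m$. In the explicit terms the restrictions on $t$
and $m$ can be removed at a cost $O(n^{-cp})$. Each Gaussian integral over $t$
gives $e^{-bq_m^2/2\sigma^2}$ times a polynomial in $m$. Up to a factor
independent of $F$, the coefficients of $J_s(F)$ are thus averages of
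polynomials under $\pi_n$, and the series for $J_s(1)$ starts with $1$. Taking
ratios and forming cumulants proves (a).

(b) For one cut $m=0$. Let $Y_i=Y(f_{z_i})$ and let $a_1,\dots,a_k$ be formal
variables. We have just shown that the expansion of
$\langle e^{\sum a_iY_i}\rangle_\phi$ is obtained, up to normalization, by
termwise integration of
\begin{gather*}
\int dt\;e^{-\sigma^2t^2/2b}\,e^{{\cal S}(a,it)},\\
{\cal S}(a,\tau)=\log\E_N\,e^{\sum a_iY_i+\tau X}-\frac{\sigma^2\tau^2}{2b}
-s\log\Big(1-\frac\tau{bn}\Big).
\end{gather*}
By (\ref{BG}), a term of ${\cal S}$ of degree $l$ in $(a,\tau)$ carries a
power $n^{2-l-j}$ with $j\ge0$. Among the terms with $j=0$, the linear ones
are absent because of the centring, and the term $\tau^2$ has been subtracted.
All terms containing $s$ have $j=2$. The terms of order $n^0$ are at most
linear in $\tau$, so they only shift the Gaussian.

By Wick's theorem the logarithm of the integral is a sum over connected
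graphs. The vertices are the terms of ${\cal S}$, the external legs are the
$a_i$, and each edge joins two factors $\tau$ and has weight $-b/\sigma^2$.
Consider a graph with $k$ legs, $\mathsf v$ vertices with indices
$j_1,\dots,j_{\mathsf v}$, and $\mathsf e$ edges. Its order is
\[
n^{2\mathsf v-2\mathsf e-k-\sum_ij_i}=n^{2-k-j},\qquad
j=2(\mathsf e-\mathsf v+1)+\sum_ij_i\ \ge0 .
\]
A vertex with $j_i=0$ and no external leg has degree at least three, so only
finitely many graphs have given $k$ and $j$. Dividing by $n^k$ gives
(\ref{top}). A graph containing $s$ has $j\ge2$. For $\beta=2$ all $j_i$ are
even, and so is $j$.
\end{proof}

Monomials are regular and have one cut, so Theorem 3 proves both relations
(\ref{count}) in the setting of \cite{ACMV2}. The proof also gives the planar
resolvents for $k\ge2$: they are sums over trees whose vertices are the
canonical planar cumulants $K_{l,0}$. For example,
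$G^{(0)}_\phi(z_1,z_2,z_3)$ is $K_{3,0}$ evaluated on the three functions
$f_{z_i}+U(z_i)gV/\sigma^2$.

Finally we ask how fast $s$ may grow. Let $s=s_n$ with
$s_n/n^2\to\alpha\in[0,\infty)$. Replace $A^2$ in the argument of $\phi$ by
$A^2+s_n/(bgn^2)$, keeping $g$ and $X$ as before. The factor in (\ref{four})
becomes $e^{-its_n/bn}(1-it/bn)^{-s_n}$. Its modulus is at most one and it
tends to $e^{-\alpha t^2/2b^2}$. In the limit this adds to $\xi(gV)$ an
independent Gaussian of variance $\alpha/b^2$ before the conditioning. Under
(H), the proof of Theorem 1 therefore gives (\ref{main}) with $\sigma^2$
replaced everywhere by $\sigma^2+\alpha/b$. In particular, for one cut the
limiting two-point resolvent is that of the fixed trace ensemble if and only
if $\alpha=0$.

\section{Conclusions}

Theorem 1 gives the resolvents of Hermitian RTEs at order $n^{-k}$ for every
confining polynomial and every $A>0$, and for all $\beta>0$ when the potential
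is regular. The limiting two-point resolvent determines the potential up to an
affine change. With several cuts the constraint also changes the law of the
occupation numbers, unless the filling fractions are the harmonic measures.

Fixed and bounded trace ensembles agree at that order in all these cases. At
the planar order $n^{2-2k}$ they agree for every regular potential with one
cut. They disagree for infinitely many $k$ when there are several cuts and
$\eps\ne\omega$. We have not treated critical potentials for $\beta\ne2$, nor
the expansion to all orders at a critical point.

\end{document}
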